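\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof that the Regular Cover Problem\\ is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The regular cover problem asks whether a given finite language is contained in
the language of some acyclic regular grammar with at most a given number of
productions. Hetzl and Shadman recently proved that it is NP-complete, even over
a binary alphabet. We give a simpler proof by a single reduction from vertex
cover directly to the binary case. Every vertex is encoded by one word, and every
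edge by the two concatenations of the words of its endpoints. A covering grammar
needs one production per vertex, and acyclicity forces it to pay for a vertex
cover in addition.
\end{abstract}

\section{Introduction}

The number of productions is a classical measure of the size of a grammar. Its
study for finite languages goes back to~\cite{Bucher81}. If the grammar may
generate finitely many words beyond those of the given language, one obtains the
cover complexity of that language, see~\cite{HW19}. This measure arises in proof
theory, where proofs with $\Pi_1$ cuts are described by acyclic tree
grammars~\cite{Hetzl12}, and algorithms for finding small covering grammars have
been designed for use in automated deduction~\cite{EEH17}. For words, the
associated decision problem is the {\em regular cover problem}. Eberhard, Ebner,
and Hetzl~\cite{EEH18} placed it in NP and conjectured that it is NP-complete.

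Hetzl and Shadman~\cite{HS26} proved this conjecture, first for unbounded
alphabets and then for a binary alphabet. Theirs is the only earlier proof known
to us. It starts from a 4-colored graph of maximum degree three and represents
each edge by a gadget of four words with three private letters. A case analysis
determines the rank of the resulting language in the sense of
N\'eraud~\cite{Neraud90}, and the coloring is used to arrange an optimal set of
factors into an acyclic grammar. The binary case requires a decoding map, a
second measure called the positional-cover number, and a second case analysis.

In this paper we obtain both results from one reduction, which uses acyclicity
itself as the source of hardness. Suppose that two words $x$ and $y$ are each
written by just one production. An acyclic grammar can apply these two
productions in only one order, so it cannot use them for both $xy$ and $yx$. The
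pair $xy,yx$ can therefore serve as an edge. No degree bound, coloring, private
letters, or auxiliary measures are needed, and the only result that we use
without proof is the NP-completeness of vertex cover~\cite{Karp72}.

We take two devices from~\cite{HS26}: repeating a binary marker so often that a
derivation must leave one copy intact, and passing to disjoint copies of a graph
to absorb an additive constant. Replacing an edge by two opposite order
constraints is the idea of Karp's reduction from vertex cover to feedback vertex
set~\cite{Karp72}. Expressing such constraints by two-letter words is familiar
from the shortest common supersequence problem~\cite{Timkovskii89,JL95}, and our
grammar is modeled on a common supersequence of such words. Our contribution is
to apply this idea to grammars, by means of the counting argument of
Lemma~\ref{lem.lower}.

\section{Preliminaries}

We write $\eps$ for the empty word. A {\em factor} of a word is a contiguous
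subword of it. The following notions are those of~\cite{HS26}.

\begin{definition}[Acyclic Regular Grammar]
Let $N$ and $\Sigma$ be disjoint finite sets of nonterminals and letters. A
{\em regular grammar} $G=(A,N,\Sigma,P)$ has a start symbol $A\in N$ and a finite
set $P$ of productions of the forms $B\to zB'$ and $B\to z$, where $B,B'\in N$
and $z\in\Sigma^*$. We call $B$ the {\em left-hand side} and $z$ the {\em label}
of the production. The grammar is {\em acyclic} if $N$ has a strict linear order
$\prec$ with $B\prec B'$ for all productions $B\to zB'$.
\end{definition}

A {\em derivation} of a word $w$ is a sequence of productions
\[
B_1\to z_1B_2,\quad B_2\to z_2B_3,\quad\dots,\quad B_r\to z_r
\]
with $B_1=A$ and $w=z_1\cdots z_r$. The words that have a derivation form the
language $L(G)$, and $G$ {\em covers} $L$ if $L\subseteq L(G)$. In an acyclic
grammar every derivation satisfies
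\begin{equation}\label{eq.order}
B_1\prec B_2\prec\dots\prec B_r,\qquad\text{and hence}\qquad r\leq|P|.
\end{equation}

\begin{definition}[Regular Cover Problem]
The input is a finite language $L$, given as a list of words, and an integer
$k\geq0$. The question is whether $L$ is covered by an acyclic regular grammar
with at most $k$ productions.
\end{definition}

\begin{definition}[Vertex Cover]
A {\em vertex cover} of a finite simple graph $H$ is a set of vertices that meets
every edge. We write $\tau(H)$ for the size of a smallest one.
\end{definition}

Given $H$ and $k$, it is NP-complete to decide whether
$\tau(H)\leq k$~\cite{Karp72}.

\section{NP-Completeness of the Regular Cover Problem}

\subsection{Binary encoding}

Let $H=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$. For $v\in V$ define the
{\em marker} $\mu_v$ and the {\em block} $x_v$ by
\[
\mu_v=0\,1^v\,0,\qquad x_v=(\mu_v)^{2n},
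\]
and let
\[
L_H=\{x_v : v\in V\}\;\cup\;\{x_ux_v,\ x_vx_u : \{u,v\}\in E\}.
\]
This language consists of $n+2|E|$ binary words of length at most $4n(n+2)$, and
it can be computed in polynomial time. We say that a production {\em mentions}
the vertex $v$ if $\mu_v$ is a factor of its label. The second part of the next
lemma is the pigeonhole argument from the proof of~\cite[Lemma~4.4]{HS26}.

\begin{lemma}\label{lem.markers}
Consider a derivation of a word $w\in L_H$ in an acyclic regular grammar with at
most $2n$ productions.
\begin{enumerate}[label=(\roman*)]
\item If a production of the derivation mentions $v$, then $x_v$ is one of the
blocks of $w$.
\item In each block $x_v$ of $w$, some copy of $\mu_v$ is written entirely by a
single production of the derivation.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the word $w$ has the factor $0\,1^v\,0$, so it has a maximal run of ones
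of length $v$. Such runs occur only in the block $x_v$. For (ii), the derivation
has at most $2n$ steps by~\eqref{eq.order}. There are thus at most $2n-1$
boundaries between consecutive labels, and each of them splits at most one of the
$2n$ copies of $\mu_v$.
\end{proof}

\subsection{Grammar construction}

A vertex cover $C$ gives a grammar with three layers, one for $C$, one for its
complement, and one for $C$ again.

\begin{lemma}\label{lem.upper}
Some acyclic regular grammar with $n+\tau(H)+3$ productions covers $L_H$.
\end{lemma}

\begin{proof}
Let $C$ be a smallest vertex cover. Take the start symbol $A_1$ and the
productions
\begin{align*}
A_1&\to x_vA_2 \quad(v\in C), & A_1&\to A_2,\\
A_2&\to x_vA_3 \quad(v\in V\setminus C), & A_2&\to A_3,\\
A_3&\to x_v \quad(v\in C), & A_3&\to\eps.
\end{align*}
This grammar is acyclic and has $n+|C|+3$ productions. Each row either writes one
block or is skipped, so every $x_v$ has a derivation. Now let $x_ux_v\in L_H$. If
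$u\in C$, write $x_u$ in the first row and $x_v$ in the second or third. If
$u\notin C$, then $v\in C$, so write $x_u$ in the second row and $x_v$ in the
third.
\end{proof}

\subsection{Reduction}

We now show that this grammar is optimal up to three productions.

\begin{lemma}\label{lem.lower}
Every acyclic regular grammar that covers $L_H$ has at least $n+\tau(H)$
productions.
\end{lemma}

\begin{proof}
Let $P$ be the set of productions. Since $\tau(H)\leq n$, we may assume that
$|P|\leq2n$. For every $v\in V$, Lemma~\ref{lem.markers} applied to a derivation
of $x_v$ gives a production $p_v$ that mentions $v$ and no other vertex. In
particular, $p_1,\dots,p_n$ are distinct. For each remaining production that
mentions a vertex, pick one vertex that it mentions, and let $C$ be the set of
picked vertices. Then $|C|\leq|P|-n$, so it suffices to show that $C$ is a vertex
cover.

Suppose that $\{u,v\}\in E$ and $u,v\notin C$, and take a derivation of $x_ux_v$.
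By Lemma~\ref{lem.markers}(ii), it contains a production $q$ that writes a copy
of $\mu_u$ in the first block and a production $q'$ that writes a copy of $\mu_v$
in the second block. Thus $q$ is applied no later than $q'$. By
Lemma~\ref{lem.markers}(i), they mention no vertices other than $u$ and $v$. Both
are therefore among $p_1,\dots,p_n$, since otherwise $u$ or $v$ would have been
picked. Hence $q=p_u$ and $q'=p_v$. These productions are distinct, so
by~\eqref{eq.order} the left-hand side of $p_u$ strictly precedes that of $p_v$.
The same argument for $x_vx_u$ gives the opposite order, a contradiction.
\end{proof}

\begin{theorem}
The Regular Cover Problem is NP-complete, both when the alphabet is part of the
input and over every fixed alphabet with at least two letters.
\end{theorem}

\begin{proof}
Membership in NP is known from~\cite{EEH18}; we include the argument for
completeness. If $k\geq|L|$, the productions $A\to w$ for $w\in L$ show that the
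answer is yes. Otherwise, guess a grammar with at most $k$ productions, an order
of its nonterminals, and a derivation of each word of $L$, and check them. This
certificate has polynomial size: after unused productions and nonterminals are
discarded, every label is a factor of a word of $L$, and by~\eqref{eq.order}
every derivation has at most $k$ steps.

For NP-hardness, let $(H,k)$ be an instance of vertex cover with $n$ vertices.
Let $H'$ consist of four disjoint copies of $H$, so that $H'$ has $4n$ vertices
and $\tau(H')=4\tau(H)$. In polynomial time we compute the instance
\[
(L_{H'},\ 4n+4k+3),
\]
whose words use only the letters $0$ and $1$. If $\tau(H)\leq k$, then by
Lemma~\ref{lem.upper} some acyclic regular grammar with at most $4n+4k+3$
productions covers $L_{H'}$. If $\tau(H)\geq k+1$, then by Lemma~\ref{lem.lower}
every acyclic regular grammar that covers $L_{H'}$ has at least $4n+4k+4$
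productions.
\end{proof}

\end{document}
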